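\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hR}{\hat{\mathcal{R}}}
\newcommand{\hP}{\hat{\Pi}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Pre}{\operatorname{Pre}}

\title{A Short Proof of the PAC Guarantee\\ for Data-Driven Abstractions of Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
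\maketitle

\begin{abstract}
A finite abstraction of an unknown control system can be assembled from the input-output strings seen along random trajectories. Coppola, Peruffo and Mazo considered deterministic systems with finitely many inputs and outputs, explored by independent trajectories with uniformly random inputs. They gave a Probably Approximately Correct (PAC) guarantee that the abstraction is in a probabilistic alternating simulation relation with the system up to the sampling horizon. Most of the difficulty lies in the scenario bound of Garatti and Campi, which their argument cites. We give a short, self-contained proof of the guarantee, scenario bound included, with the same constants. It applies Markov's inequality to a single sum over the subsets of the sample, and needs no duality, no recursion on the sample size, no tie-breaking and no separate treatment of atoms. We also revisit their two extensions to longer horizons, which require further assumptions on the dynamics. Examples show that the constants in these extensions must be changed, and we prove corrected versions.
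\end{abstract}

\section{Introduction}

Symbolic control replaces a dynamical system by a finite model, synthesizes a controller for the model, and refines it to the system through an alternating simulation relation \cite{tabuada}. When the dynamics is unknown, the finite model has to be learned from data. Some behaviors may then be missed, and the relation can only be guaranteed outside a set of initial conditions of small probability.

Coppola, Peruffo and Mazo \cite{cpm} obtain such a guarantee for an abstraction built from $N$ independent trajectories of length $H$. The system is deterministic, has a finite input set $\cU$ and finitely many outputs, and is excited by uniformly random inputs. Their main result \cite[Proposition~19 and Corollary~21]{cpm} states that, with confidence $1-\beta$, simulation and alternating simulation hold up to time $H$ outside a set of initial conditions of probability at most $\epsilon(s)|\cU|^H$. Here $s$ is the least number of sampled trajectories that reproduce the observed strings, and $\epsilon(\cdot)$ is the Garatti--Campi function. The proof reduces the problem to autonomous systems \cite{cpm23}, and from there to the scenario theory for degenerate problems \cite{gc21}. Degeneracy is typical in this application: behaviors repeat, and many different subsets of the data give the same abstraction. Our objective is a proof of the whole chain that can be checked in a few minutes.

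\smallskip\noindent\textbf{Contributions.}
We prove the main result of \cite{cpm} under its original hypotheses and with its original constants (Theorem~\ref{thm:main}). The key step is a two-paragraph proof of the scenario bound for consistent decision rules (Theorem~\ref{thm:scenario}). We write down a random variable $Z$, with one term for each proper subset of the sample. Independence gives $\mathbb{E}Z\le\beta$, and counting supersets shows that $Z\ge1$ whenever the bound fails. Degeneracy only adds nonnegative terms to $Z$, so it requires no argument.

Two further results of \cite{cpm} extend the horizon. One concerns Lipschitz invertible dynamics with uniform initial conditions, and the other concerns contracting dynamics whose output is constant near an equilibrium. We do not recover their constants: in the form in which they are applied in \cite{cpm}, both statements are false (Examples~\ref{ex:rot} and~\ref{ex:con}). Propositions~\ref{prop:lip} and~\ref{prop:con} give corrected versions; the first also needs a condition on trajectories that leave the domain. The main theorem does not depend on this material.

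\smallskip\noindent\textbf{Related Work.}
The abstraction is a sampled version of the strongest asynchronous $\ell$-complete approximation (SA$\ell$CA) \cite{schmuck}. The scenario bound is due to Garatti and Campi \cite{gc21,gc24}. Its counterpart for compression functions is proved in \cite{cg23} by truncating and dualizing a linear program over measures.

The simplest earlier proof that we know is that of Paccagnan and Tirlea \cite{pt}, who remove the duality and also prove tightness. They split the failure event by exchangeability, according to which subset the compression function selects. They then establish a row inequality and a column recursion for a triangular array of probabilities, and combine the two. This is done for distributions without atoms, and a further argument removes that restriction. To apply the result to abstractions, one must also select one of the smallest reproducing subsets in a way that is stable under deletion of samples. Calafiore \cite[Section~4.3]{cal-sim} obtains the bound within a more general theorem, by reducing to a single compression and deleting one observation at a time; see also \cite{cal-found}. Our proof replaces the selection, the array, the recursion and the removal of atoms by one inequality that holds for every sample.

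Its ingredients have precedents. Conditioning on a subsample and testing on the remaining points goes back to Littlestone and Warmuth \cite{lw}, and is the many-step form of the deletion step in \cite{pt,cal-sim}. Large subsamples containing a compression set are used in \cite{bhmz,hk}. Giving a share $\beta/N$ to each sample size comes from \cite{gc21,cg23}. Averaging variables of mean at most one before applying Markov's inequality is standard for e-values \cite{vw}. The passage from random to arbitrary inputs is that of \cite{cpm}.

\smallskip\noindent\textbf{Organisation.}
Section~\ref{sec:prelim} fixes the notation and proves the scenario bound. Section~\ref{sec:problem} defines the abstraction and the relations, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:beyond} treats longer horizons, and Section~\ref{sec:disc} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}

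We write $[N]=\{1,\dots,N\}$. For a string $\gamma=y_0u_0y_1u_1\dots y_K$ of outputs and inputs, put $\gamma[i,j]=y_iu_i\dots u_{j-1}y_j$. Symbols with a negative index are read as the padding symbol $\diamond$. A string with $j$ inputs and $j+1$ outputs, padding included, is called a $j$-sequence.

\subsection{Dynamical Models}

The concrete system is
\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k,u_k),\qquad y_k=h(x_k),
\end{equation}
where the state set $\cX$ is a measurable space, the input set $\cU$ and the output set $\cY$ are finite, and $h$ and each $f(\cdot,u)$ are measurable. As in \cite[Assumption~6]{cpm}, every state may be initial and every input is allowed at every state. If trajectories can leave the domain of interest, $\cX$ includes an absorbing state $x_{\rm abs}$ with output $y_{\rm abs}$. Thus each pair $(x,\bu)\in\cX\times\cU^K$ generates exactly one trajectory $x_0u_0x_1\dots x_K$ with $x_0=x$. Its \emph{external behavior} is $\gamma=y_0u_0y_1\dots y_K$.

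\subsection{Scenario Theory}

Let $\omega_1,\dots,\omega_N$, $N\ge1$, be independent samples with common law $\mu$. Each $\omega$ determines a set $\Theta_\omega$ of decisions that satisfy it, and the \emph{violation probability} of a decision $\theta$ is $V(\theta)=\mu\{\omega:\theta\notin\Theta_\omega\}$. For $I\subseteq[N]$, let $\theta_I$ be the decision computed from $(\omega_i)_{i\in I}$ alone. We take the condition $\theta_I\in\Theta_\omega$ to be jointly measurable in the samples and $\omega$.

\begin{assumption}[Consistency]\label{ass:cons}
For $J\subseteq I\subseteq[N]$, we have $\theta_I=\theta_J$ if and only if $\theta_J\in\Theta_{\omega_i}$ for all $i\in I\setminus J$.
\end{assumption}

Call $J\subseteq[N]$ a \emph{support} if $\theta_J=\theta_{[N]}$. The \emph{complexity} is the least size of a support. Fix $\beta\in(0,1)$, and for $0\le k<N$ put
\begin{equation}\label{eq:psi}
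\Psi_k(v)=\frac{\beta}{N}\sum_{m=k}^{N-1}\frac{\binom mk}{\binom Nk}\,\frac{1}{(1-v)^{N-m}},\qquad 0\le v\le 1 .
\end{equation}
This function increases continuously and strictly from $\Psi_k(0)\le\beta$ to $\Psi_k(1)=\infty$. Let $\epsilon(k)$ be the solution of $\Psi_k(v)=1$, and let $\epsilon(N)=1$. After clearing denominators, this is the polynomial equation of Garatti and Campi, so $\epsilon(k)$ is the quantity written $\epsilon(k,\beta,N)$ in \cite{cpm}.

\begin{theorem}[Scenario bound of \cite{gc21,gc24}]\label{thm:scenario}
Under Assumption~\ref{ass:cons}, with probability at least $1-\beta$, every support $J$ satisfies $V(\theta_{[N]})\le\epsilon(|J|)$.
\end{theorem}

\begin{proof}
Let $E_I$ be the event that $\theta_I\in\Theta_{\omega_i}$ for all $i\in[N]\setminus I$. With the conventions $0/0=0$ and $1/0=\infty$, define
\begin{equation}\label{eq:Z}
Z=\frac{\beta}{N}\sum_{m=0}^{N-1}\binom Nm^{-1}\sum_{|I|=m}\frac{\mathbf 1_{E_I}}{(1-V(\theta_I))^{N-m}} .
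\end{equation}
Given the samples indexed by $I$, the event $E_I$ has probability $(1-V(\theta_I))^{N-m}$, by independence. Each fraction in the inner sum therefore has mean at most one, and $\mathbb{E}Z\le\beta$. By Markov's inequality, $Z<1$ with probability at least $1-\beta$.

Let $J$ be a support of size $k<N$; for $k=N$ there is nothing to prove. By consistency $E_J$ holds. Hence, for every $I\supseteq J$, we have $\theta_I=\theta_J=\theta_{[N]}$ and $E_I$ holds. Among the sets of size $m\ge k$, the proportion that contain $J$ is $\binom mk/\binom Nk$. Keeping only these terms in \eqref{eq:Z} gives
\[
Z\ \ge\ \Psi_k\bigl(V(\theta_{[N]})\bigr).
\]
So $Z<1$ forces $V(\theta_{[N]})<\epsilon(k)$.
\end{proof}

\section{Problem Statement and System Description}\label{sec:problem}

Fix integers $0\le\ell<H$. Along a trajectory with external behavior $\gamma$, write
\[
\zeta_k=\gamma[k-\ell,k],\qquad w_k=\gamma[k-\ell-1,k].
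\]
Thus $\zeta_k$ is the memory at time $k$, and $w_k$ is the memory extended one step further into the past.

Let $\mu_x$ and $\mu_{\bu}$ be probability measures on $\cX$ and $\cU^H$. Draw $N$ independent pairs $\omega_i=(x^i,\bu^i)$ from $\mu_p=\mu_x\times\mu_{\bu}$. Let $\hP_\ell$ and $\hP_{\ell+1}$ be the sets of all $\zeta_k$ and all $w_k$, $0\le k\le H$, that occur along the $N$ resulting trajectories. Let $s$ be the least number of these trajectories that together contain all of $\hP_{\ell+1}$.

\begin{definition}[Data-driven SA$\ell$CA]\label{def:abs}
The transition system $\hat S_\ell$ has state set $\hP_\ell$. Its initial states are those of the form $\diamond\cdots\diamond y$, and the output of a state is its last symbol. Each $w\in\hP_{\ell+1}$ whose last input $u$ is not $\diamond$ contributes a transition with input $u$ from the first $\ell$-sequence of $w$ to the last one.\footnote{Both belong to $\hP_\ell$, since $w$ was observed at a time $k\ge1$. In \cite[Definition~14]{cpm} the transitions are printed with all the $(\ell+1)$-sequences of the system in place of the observed ones. We follow the surrounding text and Lemma~16 of that paper. Theorem~\ref{thm:main} also holds for the printed version, because additional transitions can only help a trajectory to be matched.}
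The relation $\hR\subseteq\cX\times\hP_\ell$ consists of the pairs $(x,\zeta)$ such that $x_k=x$ and $\zeta_k=\zeta$ for some trajectory of \eqref{eq:sys} and some time $k$.
\end{definition}

A trajectory of \eqref{eq:sys} is \emph{matched} if some path of $\hat S_\ell$ from an initial state has the same inputs and outputs and is $\hR$-related to it at every time. The next definition is \cite[Definitions~11 and~12]{cpm}, written out for a concrete system with exactly one trajectory per pair $(x,\bu)$. It makes sense whether or not $\hat S_\ell$ is blocking.

\begin{definition}[Probabilistic relations]\label{def:rel}
For $K\ge1$, let $\cV_K$ be the set of states $x$ for which some $\bu\in\cU^K$ generates an unmatched trajectory. Let $\cQ_K$ be the set of $x$ for which this happens with a $\bu$ that $\hat S_\ell$ can execute from an initial state related to $x$.

If $\mu_x(\cV_K)\le\eta$, then $\hR$ is a \emph{probabilistic simulation relation} (PSR) from the system to $\hat S_\ell$ until horizon $K$, with probability at least $1-\eta$. If $\mu_x(\cQ_K)\le\eta$, then $\hR^{-1}$ is a \emph{probabilistic alternating simulation relation} (PASR) from $\hat S_\ell$ to the system, with the same horizon and probability.
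\end{definition}

The general definition of $\cQ_K$ also counts input sequences that the concrete system cannot execute, but here there are none. In particular, $\cQ_K\subseteq\cV_K$.

\section{Data-driven Abstractions}\label{sec:main}

Whether a trajectory is matched can be read off its $(\ell+1)$-sequences. Only the ``if'' part of the following lemma is needed for the main theorem.

\begin{lemma}\label{lem:match}
A trajectory of length $K\ge1$ is matched if and only if $w_1,\dots,w_K\in\hP_{\ell+1}$.
\end{lemma}

\begin{proof}
If $w_1,\dots,w_K\in\hP_{\ell+1}$, they contribute the transitions of the path $\zeta_0u_0\zeta_1\dots\zeta_K$. The state $\zeta_0$ is initial, $\zeta_k$ has output $y_k$, and $(x_k,\zeta_k)\in\hR$ by definition.

Conversely, a matching path starts at $\zeta_0$, since an initial state is determined by its output. A transition from $\zeta_{k-1}$ with input $u_{k-1}$ to a state with output $y_k$ can only be contributed by $w_k$, and it leads to $\zeta_k$. The claim follows by induction on $k$.
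\end{proof}

Matching depends only on the external behavior, which takes finitely many values. Hence $\cV_K$, $\cQ_K$ and the set $\overline{\cV}$ below are measurable.

\begin{theorem}[Main result of \cite{cpm}]\label{thm:main}
Consider a system \eqref{eq:sys} with finite $\cU$ and $\cY$, and let $0\le\ell<H$ and $\beta\in(0,1)$. Build $\hat S_\ell$ from $N\ge1$ independent samples of $\mu_p=\mu_x\times\mu_{\bu}$. With probability at least $1-\beta$, both of the following hold.
\begin{enumerate}
\item[(i)] The set $\overline{\cV}\subseteq\cX\times\cU^H$ of pairs with an unmatched trajectory satisfies $\mu_p(\overline{\cV})\le\epsilon(s)$. In particular, a new external behavior of length $H$ is absent from $\hat S_\ell$ with probability at most $\epsilon(s)$.
\item[(ii)] If $\mu_{\bu}$ is uniform, then
\[
\mu_x(\cQ_H)\le\mu_x(\cV_H)\le\overline\epsilon:=\min\bigl(1,\ \epsilon(s)\,|\cU|^H\bigr).
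\]
That is, $\hR$ is a PSR and $\hR^{-1}$ is a PASR until horizon $H$, with probability at least $1-\overline\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\omega=(x,\bu)$, let $W(\omega)=\{w_0,\dots,w_H\}$ be the set of $(\ell+1)$-sequences along its trajectory. Take
\[
\theta_I=\bigcup_{i\in I}W(\omega_i),\qquad \Theta_\omega=\{\theta: W(\omega)\subseteq\theta\}.
\]
A union is unchanged by further sets exactly when it already contains them, so Assumption~\ref{ass:cons} holds. Moreover, $\theta_{[N]}=\hP_{\ell+1}$ and the complexity is $s$. By Lemma~\ref{lem:match} and Theorem~\ref{thm:scenario}, with probability at least $1-\beta$,
\[
\mu_p(\overline{\cV})\ \le\ \mu_p\{\omega:W(\omega)\not\subseteq\hP_{\ell+1}\}\ \le\ \epsilon(s).
\]
This proves (i). For each $x\in\cV_H$, at least one of the $|\cU|^H$ input sequences $\bu$ has $(x,\bu)\in\overline{\cV}$. For uniform $\mu_{\bu}$, integrating over $x$ gives $|\cU|^{-H}\mu_x(\cV_H)\le\mu_p(\overline{\cV})$. Since $\cQ_H\subseteq\cV_H$, (ii) follows.
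\end{proof}

\begin{remark}
Part (i) is \cite[Lemma~17 and Proposition~18]{cpm}, and part (ii) is \cite[Proposition~19 and Corollary~21]{cpm}. Theorem~\ref{thm:scenario} covers all supports at once, so $s$ may be replaced by the size of any subset of the data that reproduces $\hP_{\ell+1}$, such as a greedy cover. If $\mu_{\bu}$ is not uniform but gives every input sequence probability at least $p>0$, the same proof gives (ii) with $1/p$ in place of $|\cU|^H$.
\end{remark}

\section{Beyond the Sampling Horizon}\label{sec:beyond}

This section compares $\cV_K$, $K>H$, with $\cV_H$ for a fixed sample. Since $\cQ_K\subseteq\cV_K$, each comparison combines with Theorem~\ref{thm:main} to give both a PSR and a PASR, at no cost in confidence.

\subsection{Lipschitz Invertible Systems}

\begin{assumption}\label{ass:lip}
The state set is $\cD$ or $\cD\cup\{x_{\rm abs}\}$, where $\cD\subset\mathbb{R}^n$ is a Borel set of finite positive volume, and $\mu_x$ is uniform on $\cD$. For some norm and some $m_X>0$, we have $\|f(x,u)-f(x',u)\|\ge m_X\|x-x'\|$ whenever both images lie in $\cD$.
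\end{assumption}

For positive integers $T$ and $\Delta$, put $\tau=\lceil T/\Delta\rceil$ and
\[
\nu_\Delta(\lambda)=
\begin{cases}
1+\sum_{i=0}^{\tau-1}\lambda^{T-i\Delta}, & \lambda\ge1,\\[2pt]
\lambda^T+\sum_{i=0}^{\tau-1}\lambda^{i\Delta}, & 0<\lambda<1 .
\end{cases}
\]

\begin{proposition}\label{prop:lip}
Let Assumption~\ref{ass:lip} hold. If there is an absorbing state, suppose that $\hP_{\ell+1}$ contains every $(\ell+1)$-sequence whose outputs all equal $y_{\rm abs}$. Then, for all $T\ge1$ and $\lambda\ge|\cU|\,m_X^{-n}$,
\[
\mu_x(\cV_{H+T})\le\nu_{H-\ell}(\lambda)\,\mu_x(\cV_H).
\]
\end{proposition}

The proof is in the Appendix. In \cite[Proposition~24]{cpm} the factor is $\nu_{H+1}(\lambda)$, where $\lambda$ is $|\cU|m_X^{-n}$ times a norm-equivalence constant that equals one for the Euclidean norm. The inequality is printed there for the probabilities of success. In that form it is immediate, since $\nu_{H+1}\ge1$ and $\cV_H\subseteq\cV_{H+T}$. Its proof and its application concern the probabilities of violation. In that form, the factors $\nu_{H+1}$ and $\nu_{H-\ell}$ agree for $T\le H-\ell$, but the former is too small in general.

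\begin{example}\label{ex:rot}
Divide a planar annulus into $H+2$ equal half-open sectors with distinct outputs, and let $f$ rotate it by one sector. Take $|\cU|=1$, $\ell=H-1$ and $T=H+1$, so that $\lambda=1$. Suppose that the sampled initial states hit all sectors but one. Then $\cV_H$ is the missed sector, and the unpadded $(\ell+1)$-sequence that starts there is not in $\hP_{\ell+1}$. Every trajectory visits that sector by time $T$, so $\cV_{H+T}=\cX$. The ratio of the two measures is $H+2=\nu_{H-\ell}(1)$, whereas $\nu_{H+1}(1)=2$.

The PAC statement with the factor $\nu_{H+1}$ fails as well. Take $H=1$, $N=100$ and $\beta=0.6^{100}$. A given sector is missed with probability $(2/3)^{100}>\beta$, and then $\mu_x(\cV_3)=1$ and $s\le2$. The term $m=s$ of \eqref{eq:psi} gives $\Psi_s(1/2)\ge\beta\,2^{98}/(100\binom{100}{2})>1$, so $2\overline\epsilon<1$.
\end{example}

\subsection{Contracting Systems}

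\begin{assumption}\label{ass:con}
The sets $\cX$ and $\cU\cup\{u^*\}$ carry metrics $d_X$ and $d_U$. The map $f$ is $l_X$-Lipschitz in $x$ with $0<l_X<1$, is $l_U$-Lipschitz in $u$, and satisfies $f(x^*,u^*)=x^*$. The quantity $\psi=\sup_x d_X(x,x^*)$ is finite. The output equals $y^*$ on the closed ball of radius $r$ about $x^*$, where
\[
r>\rho:=\frac{l_U}{1-l_X}\max_{u\in\cU}d_U(u,u^*).
\]
\end{assumption}

\begin{proposition}\label{prop:con}
Let Assumption~\ref{ass:con} hold. Let $\overline k\ge0$ be the least integer with $l_X^{\overline k}\psi\le r-\rho$, and put $K_0=\overline k+\ell+1$. Then $\cV_K=\cV_{K_0}$ for all $K\ge K_0$. In particular, if $H\ge K_0$, Theorem~\ref{thm:main}(ii) holds for all horizons at once, with the same $\overline\epsilon$.
\end{proposition}

\begin{proof}
The triangle inequality gives $d_X(x_{k+1},x^*)\le l_Xd_X(x_k,x^*)+(1-l_X)\rho$. Hence $d_X(x_k,x^*)\le l_X^k\psi+\rho$, and $y_k=y^*$ for all $k\ge\overline k$, whatever the inputs. A sequence $w_k$ with $k\ge K_0$ is therefore determined by its $\ell+1$ inputs. Applying these inputs from time $\overline k$ onwards produces the same sequence at time $K_0$, from the same initial state. Lemma~\ref{lem:match} now gives $\cV_K\subseteq\cV_{K_0}$, and it also shows that the sets $\cV_K$ increase with $K$.
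\end{proof}

In \cite[Proposition~27]{cpm} the threshold is $\overline k$, and it is used to pass from the sampling horizon $\overline k$ to all horizons. The additional steps cannot be omitted in general.

\begin{example}\label{ex:con}
Let $f(x,u)=x/4$ on $\cX=[-1,1]$, with $\cU=\{0\}$ and $\mu_x$ uniform. Let the output be $0$ on $[-1/2,1/2]$ and $1$ elsewhere. Then $\rho=0$, $r=1/2$ and $\overline k=1$. Take $H=1$ and $\ell=0$, and suppose that every sample starts with output $1$. No transition from output $0$ is observed, so $\cV_1=[-1/2,1/2]$, while $\cV_2=\cX$.
\end{example}

\section{Discussion and Concluding Remarks}\label{sec:disc}

At the sampling horizon, the guarantee of \cite{cpm} follows from three facts. A trajectory is matched once its $(\ell+1)$-sequences have been observed. The sum \eqref{eq:Z} has mean at most $\beta$. Finally, every superset of a support is a support. The function $\epsilon(\cdot)$ is unchanged, so the numerical certificates computed in \cite{cpm} for the sampling horizon remain as they are. Certificates for longer horizons should use the constants of Section~\ref{sec:beyond}.

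The proof also locates a source of conservatism. If $a_m$ is the proportion of subsets of size $m$ that are supports, then
\[
Z=\frac{\beta}{N}\sum_{m=0}^{N-1}\frac{a_m}{(1-V(\theta_{[N]}))^{N-m}},
\]
and we used only $a_m\ge\binom ms/\binom Ns$. Any better lower bound on $a_m$ computed from the data may be substituted at the same confidence. How much this gains on practical abstractions is left for future work.

\appendix
\section{Appendix}

\textbf{Proof of Proposition~\ref{prop:lip}.}
For a Borel set $A\subseteq\cD$, let $\Pre(A)$ be the set of $x\in\cD$ with $f(x,u)\in A$ for some $u\in\cU$. For each $u$, the preimage of $A$ is the image of a subset of $A$ under an $m_X^{-1}$-Lipschitz map. Such a map multiplies the $n$-dimensional Hausdorff measure of the given norm by at most $m_X^{-n}$. This measure is a constant multiple of Lebesgue measure, by translation invariance. Summing over $u$ gives $\mu_x(\Pre(A))\le\lambda\mu_x(A)$.

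Put $\Delta=H-\ell$. Let $\cT=\{0\}\cup\{T-i\Delta:0\le i<\tau\}$ if $\lambda\ge1$, and $\cT=\{T\}\cup\{i\Delta:0\le i<\tau\}$ otherwise. In both cases $\cT\subseteq[0,T]$ contains $0$ and $T$, consecutive elements differ by at most $\Delta$, and $\nu_\Delta(\lambda)=\sum_{t\in\cT}\lambda^t$.

Let $x\in\cV_{H+T}\cap\cD$. By Lemma~\ref{lem:match}, some trajectory from $x$ has $w_k\notin\hP_{\ell+1}$ with $1\le k\le H+T$. If $k\le H$, then $x\in\cV_H$. Otherwise, let $t$ be the least element of $\cT$ with $t\ge k-H$. Its predecessor in $\cT$ is at most $k-H-1$, so $t\le k-\ell-1$. Thus $\ell+1\le k-t\le H$, and the trajectory restarted at $x_t$ produces the same sequence $w_k$ at time $k-t$. Hence $x_t\in\cV_H$. Moreover $x_t\ne x_{\rm abs}$, since otherwise all outputs of $w_k$ would equal $y_{\rm abs}$, and $w_k$ would belong to $\hP_{\ell+1}$. We conclude that
\[
\cV_{H+T}\cap\cD\ \subseteq\ \bigcup_{t\in\cT}\Pre^t(\cV_H\cap\cD),
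\]
and the union bound completes the proof. \hfill$\square$

\end{document}
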